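# Tight bounds for entropy splitting under group queries and persistent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized binary search identifies one of $M$ objects with an expected number of queries within a factor $O(\log(1/\pi_{\min}))$ of optimal, where $\pi_{\min}$ is the least prior probability. Bellala, Bhavnani and Scott used an entropy criterion to extend this algorithm to query groups and to persistent noise, and suggested that similar guarantees might hold. We show that the logarithmic guarantee fails in both settings, and we determine what replaces it. First, when the user chooses uniformly from the suggested group and $\pi_{\min}\ge M^{-2}$, the worst-case ratio of their algorithm is $(2+o(1))\ln M\ln\ln M$. Second, under a uniform prior the ratio is $\Theta(\log M)$, which is of larger order than for ordinary queries. Third, with at most $\epsilon$ persistent errors the ratio is $O(\epsilon\log^2(1/\tilde\pi_{\min}))$, where $\tilde\pi_{\min}$ is the least probability of an object together with an error pattern. This bound is tight for a single error and for nearly the whole range of $\epsilon$.

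## 1 Introduction

A first responder who must identify a toxic chemical from its symptoms has time for only a few questions. The responder may prefer to choose among several related symptoms, and a symptom that was misjudged once is likely to be misjudged again. Bellala, Bhavnani and Scott [1] built both considerations into query learning. Their Group Queries Splitting Algorithm (GQSA) suggests a group of queries, from which the user selects one. Their Group Identification Splitting Algorithm (GISA) handles persistent errors by treating the corrupted versions of each object as a group. Both algorithms take the step that gives the most information about the unknown object.

With ordinary noiseless queries, this rule is generalized binary search (GBS). Dasgupta [3] proved that the expected number of queries of GBS is at most $4\ln(1/\pi_{\min})$ times the optimum. The authors of [1] close by suggesting that results of this kind may extend to their settings. We determine how far they extend for group queries and for persistent noise, with matching upper and lower bounds.

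First, we consider GQSA with a user who chooses uniformly within a group, as in the experiments of [1]. For priors with $\pi_{\min}\ge M^{-2}$, its worst-case ratio to the optimum is
$$(2+o(1))\ln M\,\ln\ln M .$$
The factor $\ln\ln M$ is caused by the entropy criterion. It disappears if one averages the reduction factors of a group in place of their entropies.

Second, we consider uniform priors. Here GBS has ratio $\Theta(\log M/\log\log M)$ [5, 6]. We show that this improvement is lost under group queries, where GQSA has ratio $\Theta(\log M)$.

Third, we consider GISA under the persistent noise model of [1]. The analogue of Dasgupta's bound would be $O(\log(1/\tilde\pi_{\min}))$. We prove the bound
$$O\big(\epsilon\log^2(1/\tilde\pi_{\min})\big)$$
and give examples that attain it. In these examples a good strategy asks questions whose true answers it already knows, in order to locate the errors.

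### 1.1 Prior and related work

Garey and Graham [4] showed that the splitting algorithm has no constant ratio. Logarithmic guarantees are due to Kosaraju, Przytycka and Borgstrom [5] and Dasgupta [3]. Li, Liang and Mussmann [6] settled the ratio for uniform priors. Guillory and Bilmes [7] proved the bound $12\ln(1/\pi_{\min})$ for queries with costs, using a quadratic splitting criterion. The quadratic and entropy criteria rank single binary queries in the same order, but they rank groups differently, so these analyses do not cover GQSA.

The closest negative result is due to Golovin, Krause and Ray [8]. They showed that information gain can be a factor $\Omega(M/\log M)$ from optimal for identifying the group of an object, even under a uniform prior. That result concerns arbitrary groups of objects. It does not address groups of queries, or the special groups generated by the noise model of [1]. Theorem 4 shows that for those special groups, with $\epsilon$ fixed, the ratio is only polylogarithmic in $1/\tilde\pi_{\min}$.

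Algorithms with other criteria have logarithmic guarantees for group identification; see [8], [9] and the journal version [2] of [1]. In particular, the algorithm of [9], applied to the list of all corrupted objects, has ratio $O(\log(1/\tilde\pi_{\min}))$.

Chen, Hassani, Karbasi and Krause [10] bound the information that the greedy rule gathers within a budget, assuming conditionally independent noise and a separability condition. Jia, Navidi, Nagarajan and Ravi [11] give approximation algorithms for a different model with independent persistent noise. In the model of [1] the errors are dependent, and the object must be identified with certainty.

Our proofs borrow three ideas. The separate treatment of nodes dominated by one object follows [3, 7]. The dyadic comparison with the optimal cost is in the spirit of [12]. The integral potential for bounding a hitting time goes back to [13].

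### 1.2 Notation

The unknown object $\theta$ is drawn from $M\ge2$ objects with positive prior probabilities $\pi_i$. A query $q$ is a set of objects, and $b_i(q)$ indicates whether $\theta_i\in q$. Any two objects are separated by some query. We allow different queries to be the same set. Appendix II shows that our lower bounds also hold when they must be distinct.

Logarithms are natural, and $\Lambda=\ln(1/\pi_{\min})\ge\ln M$. The binary entropy function $h$ satisfies
$$x\ln(1/x)\le h(x)\le x\ln(e/x),\qquad h(x)\ge x\ \text{ for }x\le 1/2 .$$

We write $K$ for the number of queries made by the algorithm under study and $K^*$ for the number made by a fixed optimal tree. We set $\mathrm{OPT}=\mathbb E[K^*]$ and call $\mathbb E[K]/\mathrm{OPT}$ the *ratio*. No tree repeats a query, and a branch consistent with no object ends in an unlabelled leaf. All results hold for every tie-breaking rule.

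At a node $a$ of the algorithm's tree, $w_i$ is the posterior probability of $\theta_i$, $H_a$ is the entropy of the posterior, and $y_a=1-\max_i w_i$. The *gain* of a query or group is the expected decrease in posterior entropy that it produces. The largest gain available at $a$ is $I_a$.

## 2 Comparison with the optimal tree

Both upper bounds compare the progress at a node with the number of queries that the optimal tree typically spends on the cases reaching that node.

**Definition 1.** The *horizon* $k_a$ of a node $a$ is the least integer $k$ with $\Pr(K^*>k\mid a\text{ is reached})<1/4$.

Since $K^*\ge1$, every horizon is at least $1$.

**Lemma 1.** *Assign a number $g_a\ge0$ to each internal node. Suppose that, given that any node is reached, the expected sum of $g$ over that node and the later nodes of the path is at most $G$. Let $\mathcal A$ be a set of internal nodes with $g_a\ge1/(Ak_a)$ for all $a\in\mathcal A$. Then the expected number of visited nodes of $\mathcal A$ is at most $16AG\cdot\mathrm{OPT}$.*

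*Proof.* Fix $j\ge0$. A node with $k_a>2^{j-1}$ has $\Pr(K^*>2^{j-1}\mid a)\ge1/4$. Summing over the nodes that are first on their path with this horizon property, we find that the path meets such a node with probability at most $4\Pr(K^*>2^{j-1})$.

From the first such node on, the expected number of visited nodes of $\mathcal A$ with $2^{j-1}<k_a\le2^j$ is at most $2^jAG$. The total is therefore at most
$$4AG\sum_{j\ge0}2^j\Pr(K^*>2^{j-1})\le16AG\,\mathbb E[K^*].\qquad\square$$

## 3 Object identification under group queries

The queries are partitioned into groups $Q^j$. At each step the tree suggests a group, and the user answers a uniformly random unasked query from it. Equivalently, the user goes through each group in an independent random order. We use independent orders for the algorithm and for the optimal tree.

At a node $a$, let $x(q)\le1/2$ be the posterior probability of the less likely answer to $q$. The reduction factor of [1] is $1-x(q)$. The gain of a group is the average of $h(x(q))$ over its unasked queries, and GQSA suggests a group of largest gain.

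Some assumption on the user is needed. Take two objects and two groups, of sizes $2$ and $D$, each with one separating query. Suppose the user is uniform on the second group, but initially picks the separating query of the first with probability below $1/D$. Then GQSA spends $(D+1)/2$ queries on average, although two suffice.

**Theorem 1.** *Let $\kappa=\max\{3,\min\{M,\pi_{\max}/\pi_{\min}\}\}$. With a uniform user, GQSA satisfies*
$$\mathbb E[K]\le\big(2\ln\kappa\,\ln\ln\kappa+O(\Lambda)\big)\,\mathrm{OPT}.$$

*Proof.* See Appendix I. $\square$

The bound does not depend on the number or sizes of the groups. The next result shows that its first term is necessary, including the constant $2$.

**Theorem 2.** *There are problems with $M\to\infty$ and $\pi_{\min}\ge1/(2M\ln^2M)$ on which GQSA has ratio at least $(2-o(1))\ln M\ln\ln M$.*

*Proof.* Let $n$ be large, $L=\ln n$ and $W=nL^2$. The prior gives weight $W$ to $\theta_0$ and weight $1$ to each of the *light* objects $\theta_1,\dots,\theta_n$. Put
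$$c_j=\left\lfloor\frac{nL}{j\ln(6W/j)}\right\rfloor,\qquad 1\le j\le n .$$
The denominator increases with $j$, so $c_1\ge\dots\ge c_n\ge1$. Comparison with an integral gives
$$\sum_jc_j=nL\ln\frac{\ln(6W)}{\ln(6L^2)}+O(n)=(1+o(1))\,nL\ln L. \tag{1}$$
The groups are as follows.

- $Q^0$ has $n$ queries. One is the set of all light objects, and the rest are empty.
- For $1\le j\le n$, $Q^j$ has $nc_j$ queries. Of these, $n$ equal $\{\theta_j\}$, and the rest are empty.

The first nonempty query of $Q^j$ appears at expected position $(nc_j+1)/(n+1)$, which lies between $c_jn/(n+1)$ and $c_j$.

One strategy suggests $Q^0$ until its nonempty query appears. If $\theta$ is light, which has probability at most $L^{-2}$, the strategy then obtains the singleton from each $Q^j$. By (1),
$$\mathrm{OPT}\le\frac{n+1}2+L^{-2}\sum_jc_j=(1+o(1))\frac n2 .$$

We claim that GQSA never suggests $Q^0$ when $\theta=\theta_0$. Suppose it has not done so yet, and $t\ge1$ light objects remain. The gain of $Q^0$ is
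$$\frac1n\,h\Big(\frac t{W+t}\Big)<\frac{t\ln(6W/t)}{n(W+t)} .$$
Some remaining light object has index $j\ge t$. None of its singletons has been asked, so the gain of $Q^j$ is at least
$$\frac1{c_t}\,h\Big(\frac1{W+t}\Big)\ge\frac L{c_t(W+t)}\ge\frac{t\ln(6W/t)}{n(W+t)} .$$
This proves the claim. Each light object must therefore be eliminated through its own group. Since $\Pr(\theta=\theta_0)\to1$, (1) gives $\mathbb E[K]\ge(1-o(1))\,nL\ln L$. $\square$

The example shows where the iterated logarithm comes from. When the light objects have total mass $e^{-u}$, entropy awards about $u$ per unit mass for removing them all, but about $\ln M$ per unit mass for removing just one. Summing the distortion $(\ln M)/u$ over the scales $u$ produces a harmonic series.

The loss is avoidable. If one maximizes the average of $x(q)$ in place of the average of $h(x(q))$, the ratio is $O(\Lambda)$, as one would expect from [7]. Appendix I includes the short argument.

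### 3.1 Uniform priors

For a uniform prior, Theorem 1 gives the ratio $O(\log M)$. This cannot be improved.

**Theorem 3.** *There are problems with $M\to\infty$ and a uniform prior on which GQSA has ratio $\Omega(\log M)$.*

*Proof.* The objects are the $M=4^\ell$ pairs $(u,z)$ of $\ell$-bit strings. Each group consists of one nonempty query, padded with empty queries to the size shown.

| Type | Nonempty query | One group for each | Size |
|---|---|---|---|
| 1 | $z_i=1$ | $i\le\ell$ | $M$ |
| 2 | $u$ begins with $v1$ | $t\le\ell,\ v\in\{0,1\}^{t-1}$ | $\lceil2M\,h(2^{-t})\rceil$ |
| 3 | $u=v$ and $z_i=1$ | $i\le\ell,\ v\in\{0,1\}^\ell$ | $\lceil2M\,h(2^{-\ell})\rceil$ |

One can learn $u$ bit by bit from groups of type 2, and then learn $z$ from $\ell$ groups of type 3. Hence
$$\mathrm{OPT}\le2M\Big(\sum_{t\ge1}h(2^{-t})+\ell\,h(2^{-\ell})\Big)+2\ell=O(M).$$

As long as only groups of type 1 have been used, the posterior of $u$ is uniform. Every group of type 2 or 3 then has gain at most $1/(2M)$. A group of type 1 whose nonempty query is still unasked has the larger gain of at least $(\ln2)/M$. So GQSA first obtains all $\ell$ nonempty queries of type 1, and $\mathbb E[K]\ge\ell M/2$. $\square$

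**Corollary 1.** *Over problems with a uniform user and at most $M$ objects, the worst-case ratio of GQSA is $(2+o(1))\ln M\ln\ln M$ for priors with $\pi_{\min}\ge M^{-2}$. It is $\Theta(\log M)$ for uniform priors.*

## 4 Query learning with persistent noise

We now allow the tree to choose single queries, and adopt the error model of [1, Section 6]. Let $\delta$ be the least number of queries separating two objects, and suppose that $\epsilon=\lfloor(\delta-1)/2\rfloor\ge1$. A known set of queries is *prone* to error, and the others are error-free.

The error pattern on the prone queries is independent of $\theta$. It consists of independent Bernoulli$(p)$ bits, with $0<p\le1/2$, conditioned on at most $\epsilon$ of them being $1$. This is probability model 2 of [1], and $p=1/2$ gives probability model 1. The algorithm and the optimal tree face the same error pattern, and both must identify $\theta$ with certainty.

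Let $\tilde\pi_{\min}$ be the least positive probability of a pair consisting of an object and an error pattern, and let $\tilde\Lambda=\ln(1/\tilde\pi_{\min})$. Thus $\tilde\pi_{\min}$ is the least prior probability in the enlarged problem to which [1] applies GISA. By [1, Theorem 4], GISA asks a query of largest gain.

**Theorem 4.** *For every $p$ and every set of prone queries, GISA satisfies $\mathbb E[K]=O(\epsilon\tilde\Lambda^2)\cdot\mathrm{OPT}$, with an absolute implied constant.*

*Proof.* See Appendix I. $\square$

The theorem needs no separability assumption. It applies even when individual responses are almost pure noise.

**Theorem 5.** *Let $L$ be a sufficiently large integer and let $1\le\epsilon\le e^L$. There is a problem with $\epsilon$ errors, $p=1/2$, $L\le\ln M\le6L$ and $\pi_{\min}\ge M^{-2}$ on which GISA has ratio $\Omega(\epsilon L^2)$. If $\epsilon\le L/\ln L$, this problem has $\tilde\Lambda=\Theta(L)$.*

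*Proof.* Put
$$n=\epsilon^2L^2,\qquad\gamma=\frac{40}{\epsilon nL},\qquad T=\Big\lceil\frac{2L}\gamma\Big\rceil=\Big\lceil\frac{\epsilon nL^2}{20}\Big\rceil .$$
The objects are $\theta_0$ and the *light* objects, which form disjoint blocks $B_1,\dots,B_T$ with $|B_t|=\lceil(1+\gamma)^t\rceil\ge2$. Summing a geometric series gives
$$|B_1|+\dots+|B_t|\le4|B_t|/\gamma. \tag{2}$$
Consequently $e^L\le M\le1+8e^{2L+1}/\gamma\le e^{6L}/2$. The object $\theta_0$ has probability $1-1/M$, and the light objects share the rest equally. The queries are as follows.

- The prone queries are the set $q_0$ of all light objects, and $n$ empty queries.
- The error-free queries are the $T$ blocks, and $2\epsilon$ copies of the singleton of each light object.

A light object is at distance $2\epsilon+2$ from $\theta_0$ and at distance at least $4\epsilon$ from every other light object. Thus $\lfloor(\delta-1)/2\rfloor=\epsilon$. There are at most $(n+2)^\epsilon$ error patterns, all equally likely. Hence $L\le\tilde\Lambda\le12L+\epsilon\ln(n+2)$, which proves the last assertion.

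We need one fact about a uniform point of the Hamming ball of radius $r\le\epsilon$ in dimension $n'\ge n$. Since $\binom{n'}{j-1}\le\frac{2r}n\binom{n'}j$ for $1\le j\le r$,
$$\Pr(\text{weight}<r)\le2r/n. \tag{3}$$
In particular, the mean weight lies between $r-1/2$ and $r$.

*The optimum.* Ask all $n+1$ prone queries, then the blocks if necessary, and then one singleton per light object if necessary. Suppose that $\theta=\theta_0$, that there are exactly $\epsilon$ errors, and that none is on $q_0$. Then every light object disagrees with $\epsilon+1$ responses, so the prone queries suffice. Given $\theta=\theta_0$, the two conditions on the errors fail with probability at most $3\epsilon/n$ by (3), and in that case the blocks suffice. As $T\le M$,
$$\mathrm{OPT}\le n+1+\frac{3\epsilon}nT+\frac{T+M}M\le2n .$$

*GISA.* With probability at least $1/2$, we have $\theta=\theta_0$ and no error on $q_0$. We claim that GISA then asks only blocks and $q_0$. Suppose this has been so up to now, and some block is unasked.

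All responses have been $0$. The survivors are $\theta_0$ and the members of the unasked blocks. These members have equal posterior weights, and their total weight is some $y\le1/M$. By (2), the largest unasked block has weight at least $\gamma y/4$. Its gain is therefore at least
$$\frac{\gamma y}4\ln M\ge\frac{10y}{\epsilon n}.$$
Every singleton has smaller weight than this block, and hence smaller gain.

Before $q_0$ is asked, an empty query has gain zero. Afterwards, the errors on the empty queries are uniform on a ball of radius $\epsilon$ under $\theta_0$, and of radius $\epsilon-1$ under a light object. Let $f$ and $f'$ be the corresponding probabilities that an empty query returns $1$. By (3),
$$\frac\epsilon{2n}\le f\le\frac12,\qquad|f-f'|\le\frac3{2n}.$$
Mutual information is at most the average divergence from any fixed response distribution. The gain of an empty query is thus at most
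$$y\,\mathrm{KL}(f'\,\|\,f)\le\frac{y(f-f')^2}{f(1-f)}\le\frac{9y}{\epsilon n}.$$

This proves the claim. Since $q_0$ alone eliminates no object, GISA asks all $T$ blocks. Hence $\mathbb E[K]\ge T/2$, and the ratio is at least $\epsilon L^2/80$. $\square$

**Corollary 2.** *Over problems with $\epsilon$ errors and $\tilde\Lambda\le\lambda$, the worst-case ratio of GISA is $\Theta(\epsilon\lambda^2)$. This holds uniformly for large $\lambda$ and $1\le\epsilon\le c\lambda/\ln\lambda$, where $c>0$ is an absolute constant.*

If $\epsilon$ errors can actually occur, there are at least $2^\epsilon$ error patterns, so $\epsilon\le\tilde\Lambda/\ln2$. The corollary therefore covers the possible range of $\epsilon$ up to a factor $O(\ln\lambda)$. For $\epsilon=1$, Theorem 5 gives the ratio $\Omega(\log^2M)$ with $\tilde\pi_{\min}\ge M^{-O(1)}$. For $\epsilon=\lfloor e^L\rfloor$, it gives a ratio of at least $M^{1/6}$.

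## 5 Conclusions and future work

The entropy-based algorithms of [1] have approximation guarantees under both group queries and persistent noise, but these are weaker than the guarantee for GBS. Query groups cost an additional factor of order $\log\log M$ in the worst case, and persistent noise costs an additional factor of order $\epsilon\tilde\Lambda$.

Two questions remain for persistent noise. The examples of Theorem 5 have a nonuniform prior, and we do not know the ratio of GISA when the objects are equally likely. We also do not know whether Theorem 4 is tight when $\epsilon$ is proportional to $\tilde\Lambda$.

## Appendix I – Proofs

### Proof of Theorem 1

Let $d_i=\mathbb E[K^*\mid\theta=\theta_i]$. At a node $a$, let $\xi_a$ be the largest average of $x(q)$ over the unasked queries of a group. Lemma 2 below bounds $\xi_a$ from below. We count two kinds of internal nodes separately.

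*Nodes with $y_a\ge1/2$.* Here $I_a\ge\xi_a\ge1/(8k_a)$. The expected sum of the gains from any node onwards is the entropy at that node, which is at most $\ln M$. By Lemma 1, these nodes contribute at most $128\ln M\cdot\mathrm{OPT}$ to $\mathbb E[K]$.

*Nodes with $y_a<1/2$.* Let $\mathcal A_i$ be the set of internal nodes at which $w_i>1/2$. By Bayes' rule, their contribution to $\mathbb E[K]$ is
$$\pi_i\sum_{a\in\mathcal A_i}\frac{\Pr(a\mid\theta_i)}{1-y_a}. \tag{4}$$
When $\theta=\theta_i$, a path that enters $\mathcal A_i$ stays there until it reaches a leaf.

Fix $a\in\mathcal A_i$. Every query has $x(q)\le y_a$, so concavity gives $h(x(q))\ge x(q)h(y_a)/y_a$. By Lemma 2,
$$I_a\ge\frac{h(y_a)}{2d_i}. \tag{5}$$

Put $\Phi_a=H_a/(1-y_a)$. Suppose $q$ is asked, and let $a'$ be the child containing $\theta_i$. The chain rule gives $H_a\ge h(x(q))+(1-x(q))H_{a'}$, and we have $1-y_{a'}=(1-y_a)/(1-x(q))$. Therefore
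$$\Phi_a-\Phi_{a'}\ge\frac{h(x(q))}{1-y_a}. \tag{6}$$

The other objects at $a$ have total prior mass below $\pi_i$, so there are at most $\kappa$ of them. Hence $\Phi_a\le F(y_a)$, where
$$F(y)=\frac{h(y)+y\ln\kappa}{1-y},\qquad F'(y)=\frac{\ln(\kappa/y)}{(1-y)^2}>0 .$$
For $0\le s\le F(1/2)$ define
$$D(s)=h\big(\max\{F^{-1}(s),\pi_{\min}\}\big),\qquad\psi(s)=\int_0^s\frac{dt}{D(t)} .$$
The function $D$ is nondecreasing. Since $y_a\ge\pi_{\min}$, we have $D(\Phi_a)\le h(y_a)$. By (5) and (6), averaging over the user's choice gives
$$\mathbb E\big[\psi(\Phi_a)-\psi(\Phi_{a'})\big]\ge\frac{I_a}{(1-y_a)h(y_a)}\ge\frac1{2d_i(1-y_a)} .$$
Telescoping along the path of $\theta_i$ bounds (4) by $2\pi_id_i\,\psi(F(1/2))$. The sum over $i$ is $2\psi(F(1/2))\cdot\mathrm{OPT}$.

It remains to estimate this value of $\psi$. Substitute $y=e^{-u}$, and use $h(y)\ge yu$ and $(1-y)^{-2}\le1+6y$ for $y\le1/2$. This gives
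$$
\begin{aligned}
\psi(F(1/2))&=\frac{F(\pi_{\min})}{h(\pi_{\min})}+\int_{\pi_{\min}}^{1/2}\frac{F'(y)}{h(y)}\,dy\\
&\le2(1+\ln\kappa)+\int_{\ln2}^{\Lambda}\Big(1+\frac{\ln\kappa}u\Big)(1+6e^{-u})\,du\\
&=\ln\kappa\,\ln\Lambda+O(\Lambda),
\end{aligned}
$$
because $\ln\kappa\le2\Lambda$. Finally, $\ln\kappa\cdot\ln(\Lambda/\ln\kappa)\le\Lambda$, so $\ln\kappa\ln\Lambda\le\ln\kappa\ln\ln\kappa+\Lambda$. $\square$

**Lemma 2.** *Let $a$ be an internal node of any tree with group queries. If $y_a\ge1/2$, then $\xi_a\ge1/(8k_a)$. If $w_i>1/2$, then $\xi_a\ge y_a/(2d_i)$.*

*Proof.* For each query, fix an answer $\mu(q)$ of posterior probability at least $1/2$. Run the optimal tree from its root on the answers $\mu$, possibly with a limit on the number of steps. Let $X$ be the length of this run.

For each object at $a$, mark the queries on which it disagrees with $\mu$, and apply Lemma 3 below. Then average over the posterior. The average marked fraction of $Q^j$ is $|Q^j|^{-1}\sum_{q\in Q^j}x(q)$. This is at most $\xi_a$, because queries asked before $a$ have $x(q)=0$. Hence
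$$\Pr(\theta\text{ disagrees with }\mu\text{ during the run}\mid a)\le2\xi_a\,\mathbb E[X]. \tag{7}$$

For the first claim, limit the run to $k_a$ steps. If $\theta$ agrees with $\mu$ throughout and $K^*\le k_a$, the run ends at a leaf labelled $\theta$. The run is independent of $\theta$, so this has probability at most $\max_iw_i\le1/2$. Thus $3/4<\Pr(K^*\le k_a\mid a)\le1/2+2\xi_ak_a$.

For the second claim, $\mu$ consists of the answers of $\theta_i$. With no limit, the run has expected length $d_i$, and every other object disagrees with it somewhere. So (7) gives $y_a\le2\xi_ad_i$. $\square$

**Lemma 3.** *Suppose that a fixed set of queries is marked, making up a fraction $u_j$ of $Q^j$. Consider any adaptive procedure that draws uniformly without replacement within groups, and let $X_j$ be its number of draws from $Q^j$. It draws a marked query with probability at most $2\sum_ju_j\mathbb E[X_j]$.*

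*Proof.* Fix a group $Q^j$ with $N$ queries, of which $s\ge1$ are marked. For $1\le t\le N-s+1$, put $\lambda_t=s/(N-t+1)$ and $\beta_t=\prod_{t'<t}(1-\lambda_{t'})$. Thus $\beta_t$ is the probability that the first marked query of a random order has position at least $t$. It follows that $\sum_t\beta_t\lambda_t=1$ and $\sum_t\beta_t=(N+1)/(s+1)$.

Let $\alpha_t$ be the probability that the procedure makes a $t$-th draw from $Q^j$, with all its earlier draws from $Q^j$ unmarked. Then $\alpha_{t+1}\le(1-\lambda_t)\alpha_t$. So $\alpha_t/\beta_t$ is nonincreasing, while $\lambda_t$ is increasing. By Chebyshev's sum inequality with weights $\beta_t$, the probability of a marked draw from $Q^j$ is
$$\sum_t\alpha_t\lambda_t\le\frac{s+1}{N+1}\sum_t\alpha_t\le\frac{2s}N\,\mathbb E[X_j].$$
A union bound over the groups completes the proof. $\square$

*Remark.* Suppose the tree instead suggests a group attaining $\xi_a$. Its gain is at least $\xi_a$, so the nodes with $y_a\ge1/2$ are counted as before. On $\mathcal A_i$, along the path of $\theta_i$, the odds $Y=y_a/(1-y_a)\in[\pi_{\min},1]$ fall in expectation by at least $Y/(2d_i)$ per step. The potential $\int_0^Ydt/\max\{t,\pi_{\min}\}$ is at most $1+\Lambda$, and it bounds (4) by $4\pi_id_i(1+\Lambda)$. This rule therefore has ratio $O(\Lambda)$.

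### Proof of Theorem 4

At an internal node, at least two objects survive, each with posterior probability at least $\tilde\pi_{\min}$. Hence
$$\tilde\pi_{\min}\le y_a\le H_a\le h(y_a)+y_a\ln M\le4\tilde\Lambda\,y_a .$$
Put $g_a=I_a/H_a$. Lemma 4 below gives $g_a\ge1/(Ak_a)$ with $A=O(\epsilon\tilde\Lambda)$.

Let $\varphi(s)=\ln(1+s/\tilde\pi_{\min})$, and let $a'$ be the random child of $a$. By concavity,
$$\mathbb E[\varphi(H_{a'})]\le\varphi(H_a-I_a)\le\varphi(H_a)-\frac{I_a}{H_a+\tilde\pi_{\min}}\le\varphi(H_a)-\frac{g_a}2 .$$
The expected sum of $g$ from any node onwards is therefore at most $2\varphi(\ln M)\le4\tilde\Lambda$. Applying Lemma 1 to all internal nodes proves the theorem. $\square$

For the remaining lemmas, fix a node $a$ with $n$ unasked prone queries. For $0\le r\le\epsilon$, let $\nu_r$ be the law of $n$ independent Bernoulli$(p)$ bits conditioned on having weight at most $r$. Let $e(r)$ be the mean of one coordinate, with $e(r)=0$ if $n=0$. Then $e(r)$ is nondecreasing in $r$, $e(r)\le p$, and $n\,e(r)\le\epsilon$.

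A surviving object $\theta_i$ has a *budget* $r_i$, equal to $\epsilon$ minus its number of disagreements with the responses so far. Given $a$ and $\theta=\theta_i$, the remaining errors have law $\nu_{r_i}$.

**Lemma 4.** *There is an absolute constant $c>0$ such that $I_a\ge c\,y_a/(\epsilon k_a)$ at every internal node.*

*Proof.* Write $k=k_a$, $e_i=e(r_i)$ and $s_i=1/2-e_i\ge0$. Let $\mu(q)$ be a posterior majority of the true answers $b_i(q)$, and let $J(q)=\{j:b_j(q)\ne\mu(q)\}$. Let $\bar r$ be a posterior median of the budgets, and put $\bar e=e(\bar r)$. We show that if $I_a$ is small, then for $k$ steps most objects resemble a reference object with answers $\mu$ and budget $\bar r$.

*Step 1: consequences of small gain.* For an unasked query $q$, let $f_i$ be the probability of the response $1$ under $\theta_i$, and put $v_i=(\sqrt{f_i},\sqrt{1-f_i})$. The gain of $q$ is $\sum_iw_i\mathrm{KL}(f_i\|f)$, where $f=\sum_iw_if_i$. Divergence dominates squared Hellinger distance, and mean squared distance is minimized at the mean. Therefore
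$$I_a\ge\frac12\sum_{i,j}w_iw_j\|v_i-v_j\|^2,\qquad\text{and also}\qquad\|v_i-v_j\|\ge|f_i-f_j| . \tag{8}$$

Suppose $j\in J(q)$ and $i\notin J(q)$. Then $|f_i-f_j|$ equals $1$ if $q$ is error-free, and $s_i+s_j$ if $q$ is prone. The objects outside $J(q)$ have weight at least $1/2$, so
$$\sum_{j\in J(q)}w_j\le2I_a\quad(q\text{ error-free}),\qquad\sum_{j\in J(q)}w_js_j^2\le2I_a\quad(q\text{ prone}). \tag{9}$$

For a prone query we also have $\|v_i-v_j\|\ge|\sqrt{e_i}-\sqrt{e_j}|$. This holds whether or not the true answers agree, because $e_i,e_j\le1/2$. For each $j$, at least half of the weight lies on objects $i$ for which $\bar e$ is between $e_i$ and $e_j$, inclusive. Thus (8) gives
$$\sum_jw_j\big(\sqrt{e_j}-\sqrt{\bar e}\big)^2\le4I_a . \tag{10}$$
If $n=0$, this inequality is trivial.

*Step 2: comparison of transcripts.* For an answer vector $b$ and a budget $r$, draw $Z\sim\nu_r$ and run the optimal tree from its root for at most $k$ steps, with the following responses.

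- A query asked before $a$ receives its recorded response.
- A new error-free query $q$ receives $b(q)$.
- The $t$-th new prone query $q$ receives $b(q)\oplus Z_t$.

Let $\mathcal R(b,r)$ be the law of the transcript. Since $\nu_r$ is exchangeable, $\mathcal R_j=\mathcal R(b_j,r_j)$ is the law of the first $k$ steps of the optimal tree given $a$ and $\theta=\theta_j$. Put $\bar{\mathcal R}=\mathcal R(\mu,\bar r)$.

Let $c_0$ be the constant of Lemma 5, and call $j$ *flat* if $s_j\le c_0/\sqrt\epsilon$. If $j$ is not flat, put $b'_j=b_j$. If $j$ is flat, let $b'_j$ agree with $b_j$ on error-free queries and with $\mu$ on prone queries. We pass from $\bar{\mathcal R}$ to $\mathcal R_j$ in three moves, bounding the total variation distance of each.

First, replace $\mu$ by $b'_j$. The distance is at most the probability $\alpha_j$ that a run drawn from $\bar{\mathcal R}$ meets a new query on which these vectors differ. The law of this run does not depend on $j$, so (9) gives
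$$\sum_jw_j\alpha_j\le2\epsilon kI_a/c_0^2 .$$

Second, replace $\bar r$ by $r_j$. By Lemma 5(a) and (10), the distances $\tau_j$ of this move satisfy
$$\sum_jw_j\tau_j^2\le16\epsilon kI_a .$$

Third, if $j$ is flat, replace $b'_j$ by $b_j$. If $Z$ were uniform on $\{0,1\}^n$, this would leave the law unchanged. By Lemma 5(b), the distance is at most $2/16$.

Altogether, $\mathrm{TV}(\mathcal R_j,\bar{\mathcal R})\le\alpha_j+\tau_j+1/8$. Call $j$ *good* if $\alpha_j,\tau_j\le1/16$. By Markov's inequality, the objects that are not good have weight at most $C\epsilon kI_a$, where $C=32/c_0^2+4096$.

*Step 3: conclusion.* Suppose that $C\epsilon kI_a<y_a/2$. The good objects then have weight greater than both $1/2$ and $\max_iw_i$. In particular there are at least two of them.

For a good $j$, choose another good $j'$. Then $\mathrm{TV}(\mathcal R_j,\mathcal R_{j'})\le1/2$. Reaching a leaf labelled $\theta_j$ has probability zero under $\mathcal R_{j'}$, and hence at most $1/2$ under $\mathcal R_j$. It follows that $\Pr(K^*>k\mid a)\ge1/4$, contrary to the definition of $k_a$. The lemma holds with $c=1/(2C)$. $\square$

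**Lemma 5.** *Let $0\le r,r'\le\epsilon$.*

*(a) The total variation distance $\tau$ between the first $\min\{k,n\}$ coordinates of $\nu_r$ and of $\nu_{r'}$ satisfies $\tau^2\le4\epsilon k\big(\sqrt{e(r)}-\sqrt{e(r')}\big)^2$.*

*(b) There is an absolute constant $0<c_0\le1/4$ such that, if $1/2-e(r)\le c_0/\sqrt\epsilon$, then $\nu_r$ is within total variation distance $1/16$ of the uniform distribution on $\{0,1\}^n$.*

*Proof.* (a) Assume $r\le r'$. The weight under $\nu_r$ is stochastically smaller than the weight under $\nu_{r'}$, and both laws are uniform given the weight. They can therefore be coupled so that $Z\le Z'$ in every coordinate. Each coordinate then differs with probability $e(r')-e(r)$. Consequently
$$\tau^2\le kn\big(e(r')-e(r)\big)^2\le4kn\,e(r')\big(\sqrt{e(r')}-\sqrt{e(r)}\big)^2,$$
and $n\,e(r')\le\epsilon$.

(b) Put $s=1/2-e(r)$. Since $e(r)\ge1/4$, we have $p\ge1/4$ and $n\le4\epsilon$, so $s\sqrt n\le2c_0$. Also $1/2-p\le s$. By Pinsker's inequality, $n$ independent Bernoulli$(p)$ bits are within distance $s\sqrt{2n}\le3c_0$ of uniform.

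Their distance from $\nu_r$ is $\Pr(V>r)$, where $V\sim\mathrm{Bin}(n,p)$. Since $\mathbb E\min\{V,r\}\ge\mathbb E[V\mid V\le r]=n\,e(r)$, we have
$$\mathbb E(V-r)^+\le n\big(p-e(r)\big)\le ns .$$
For $1/4\le p\le1/2$, each value of $V$ has probability at most $C_0/\sqrt n$, with $C_0$ absolute. Splitting at $r+\sqrt{c_0n}$ and using Markov's inequality gives
$$\Pr(V>r)\le C_0\sqrt{c_0}+\frac{ns}{\sqrt{c_0n}}\le(C_0+2)\sqrt{c_0}.$$
It suffices to choose $c_0$ with $3c_0+(C_0+2)\sqrt{c_0}\le1/16$. $\square$

## Appendix II

### Removing repeated queries

Each example in Theorems 2, 3 and 5 has $M$ objects and at most $M^3$ queries, and each query has prior mass at most $1/2$. The following modification makes all queries distinct.

Halve the prior, and add $M$ new objects, called *tags*, each of probability $1/(2M)$. Enlarge each old query by a different four-element set of tags. Then add the following error-free queries, omitting duplicates:

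- the set of all tags;
- all sets of one or two tags;
- $\lceil\log_2M\rceil$ sets of tags that distinguish the tags from one another.

Under group queries, each new query forms its own group.

At the root, the set of all tags has gain $\ln2$. Every other query returns $1$ with probability below $1/2$, and so has smaller gain. The algorithm therefore asks the set of all tags first. With probability $1/2$ the answer is $0$, and the original example is restored. The new queries then have gain zero, so they are not selected in the runs analysed above.

It follows that our lower bound on $\mathbb E[K]$ is halved. Our upper bound $U$ on $\mathrm{OPT}$ becomes $1+(U+\lceil\log_2M\rceil)/2$. In all three examples $\log M=o(U)$, so the bound on the ratio changes by a factor $1-o(1)$.

A uniform prior remains uniform, and the stated bounds on $M$, $\pi_{\min}$ and $\tilde\Lambda$ still hold. In Theorem 5, each tag is at distance at least $M>2\epsilon+2$ from every other object, so $\delta$ and $\epsilon$ are unchanged.
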